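\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{A Short Convergence Proof for Multi-agent Q-Learning of Channel Selection:\\ The Two by Two Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two secondary users of a cognitive radio system can share two channels without negotiating if each runs Q-learning with Boltzmann exploration. H.~Li stated in 2009 that this procedure converges to a stationary point from any initial condition. In this paper, a short and self-contained proof is given for all positive rewards and temperatures. A Lyapunov function of Hopfield type is shown to decrease along the drift of each of the four $Q$-values separately. It can therefore be applied directly to the asynchronous updates, with no limit theorem linking them to a differential equation. Apart from calculus, the proof uses only the convergence of $L^2$-bounded martingales and the isolation of the zeros of an analytic function. The convergence of Li's differential equation follows in a few more lines.
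\end{abstract}

\section{Introduction}
Secondary users who exchange no messages must learn from their collisions how to share the spectrum. Li \cite{Li2009} proposed Q-learning for this task and analyzed the case of two users and two channels. His main result, convergence to a stationary point from any initial strategies, consists of two statements:
\begin{itemize}
\item With probability 1, the $Q$-values approach a limit set of an ordinary differential equation (ODE) \cite[Prop.~1]{Li2009}.
\item Each solution of that ODE tends to a stationary point \cite[Prop.~2]{Li2009}.
\end{itemize}
The first is deduced from a theorem in \cite{Kushner2003}, with the verification of its hypotheses omitted. The second is argued for rewards below twice the temperature, and this restriction is then dropped by rescaling the rewards. The rescaling changes the dynamics (see Section~\ref{sec:low}), so low temperatures need another argument.

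Closely related procedures have been studied in game theory. Kianercy and Galstyan \cite{Kianercy2012} treat the planar system to which Li's ODE reduces, and exclude cycles because it contracts area. Leslie and Collins \cite{Leslie2005} divide each update by the probability of the selected action, and obtain convergence in two-player zero-sum and partnership games by the ODE method. Without that division, a common step factor moves the four $Q$-values at different average speeds, and the planar reduction is lost. For this undivided rule, which is the one in \cite{Li2009}, Cominetti, Melo and Sorin \cite{Cominetti2010} prove almost sure convergence at high temperature. Bravo \cite{Bravo2016} does the same for step factors based on visit counts. At arbitrary temperature, Dumett and Cominetti \cite{Dumett2018} use monotone systems theory to show that the mean dynamics of a $2\times2$ traffic game converge from almost every initial point.

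These almost sure results all rest on the theory of limit sets of stochastic approximations \cite{Benaim1999}. In this paper, we prove both of Li's statements without that theory, and without planar or monotone dynamics (Propositions~\ref{prop:learning} and \ref{prop:ODE}). They are replaced by one inequality, (\ref{eq:key}), which holds for each $Q$-value separately and so makes the relative speeds irrelevant. The Lyapunov function behind it is the neural network energy of Hopfield \cite{Hopfield1984} and of Cohen and Grossberg \cite{Cohen1983}. Our contribution is to recognize the four $Q$-values as such a network, and to pass from the inequality to convergence by an elementary argument.

Sections~\ref{sec:model} and \ref{sec:Q} recall the model and the learning rule. Section~\ref{sec:intuition} motivates the proof, which is contained in Section~\ref{sec:proof}. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

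\section{System Model}\label{sec:model}
We keep the model of \cite{Li2009}. In round $t=1,2,\ldots$, each user $i\in\{A,B\}$ selects a channel $a_i(t)\in\{1,2\}$. The opponent of user $i$ is written $i^-$, and the alternative to channel $j$ is written $j^-$. The assumptions are as follows.
\begin{itemize}
\item User $i$ earns a fixed reward $R_{ij}>0$ when alone on channel $j$, and nothing in a collision.
\item The users do not communicate: given the earlier rounds, $a_A(t)$ and $a_B(t)$ are independent.
\end{itemize}
We often abbreviate the pair $ij$ to a single index $k$, which takes four values.

\section{Game and $Q$-learning}\label{sec:Q}
In this section, we fix the notation for the learning rule and its stationary points.

\subsection{$Q$-function and Exploration}
The users' estimates of their rewards form the vector $\q=(Q_{A1},Q_{A2},Q_{B1},Q_{B2})$. For a temperature $\gamma>0$, let
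\[
\sigma(d)=\frac{1}{1+e^{-d/\gamma}}.
\]
Under Boltzmann exploration, user $i$ selects channel $j$ with probability $P_{ij}=\sigma(Q_{ij}-Q_{ij^-})$. Put
\[
x=Q_{A1}-Q_{A2},\qquad y=Q_{B1}-Q_{B2}.
\]
The expected reward of user $i$ on channel $j$ is $R_{ij}P_{i^-j^-}=R_{ij}\sigma(d_{ij})$, where
\begin{equation}\label{eq:d}
(d_{A1},d_{A2},d_{B1},d_{B2})=(-y,\,y,\,-x,\,x).
\end{equation}
We call $\q$ \emph{stationary} if all four estimates are correct, i.e. if $\g(\q)=0$, where
\begin{equation}\label{eq:g}
g_k(\q)=R_k\sigma(d_k)-Q_k.
\end{equation}

\subsection{Updating $Q$-Functions}
Starting from an arbitrary $\q(1)\in\mathbb{R}^4$, the users set
\begin{align}
Q_{ij}(t+1)={}&(1-\alpha_{ij}(t))\,Q_{ij}(t)\nonumber\\
&+\alpha_{ij}(t)\,R_{ij}\,I(a_{i^-}(t)\neq j),\label{eq:update}
\end{align}
where $I$ denotes an indicator. The step factor $\alpha_{ij}(t)\in[0,1]$ may be any function of the earlier rounds and of the user's own action $a_i(t)$. The rule of \cite{Li2009} is the case in which $\alpha_{ij}(t)=0$ whenever $a_i(t)\ne j$. We impose the usual Robbins-Monro conditions: with probability 1, for every $k$,
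\begin{equation}\label{eq:steps}
\sum_t\alpha_k(t)=\infty,\qquad \sum_t\alpha_k(t)^2<\infty.
\end{equation}
No relation among the four sequences is required. Only the first condition is displayed in \cite{Li2009}, where the decay of the step factors is left implicit. Section~\ref{sec:steps} shows that the first condition alone is insufficient, and that the step factors used in \cite{Li2009} satisfy both.

Fix $M$ at least as large as all rewards and the absolute values of all initial $Q$-values. Since (\ref{eq:update}) is a convex combination, $\q(t)$ stays in the cube $K=[-M,M]^4$. On this cube, $|d_k|\le 2M$.

\section{Intuition on Convergence}\label{sec:intuition}
The Metrick-Polak plot in \cite{Li2009} has two regions where the users prefer the same channel and two where they prefer different channels. These are the regions $xy>0$ and $xy<0$, so we expect learning to push $xy$ down. Indeed, writing $\partial_k=\partial/\partial Q_k$, we can restate (\ref{eq:d}) as
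\begin{equation}\label{eq:grad}
d_k=-\partial_k(xy).
\end{equation}
Now $Q_k$ drifts upward exactly when $d_k$ exceeds $\sigma^{-1}(Q_k/R_k)$, a quantity that depends on $Q_k$ alone. If we add the antiderivatives of these four quantities to $xy$, then every $Q$-value drifts downhill on the resulting function. It should therefore not matter which values are updated in a given round, or how often.

\section{Lyapunov Function Based Convergence}\label{sec:proof}
In this section, we first separate the drift from the noise. Then, we construct the Lyapunov function and prove the two convergence statements.

\subsection{Robbins-Monro Iteration}
The rule (\ref{eq:update}) can be written as
\begin{equation}\label{eq:RM}
Q_k(t+1)-Q_k(t)=\alpha_k(t)\big[g_k(\q(t))+\xi_k(t)\big],
\end{equation}
where $\xi_{ij}(t)=R_{ij}\big[I(a_{i^-}(t)\ne j)-\sigma(d_{ij}(t))\big]$. The noise is controlled by a standard fact.

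\begin{lemma}\label{lem:noise}
Let $(\mathcal{G}_t)$ be a filtration. Let $\xi(t)$ be uniformly bounded and $\mathcal{G}_{t+1}$-measurable with $E[\xi(t)\mid\mathcal{G}_t]=0$. If $b(t)$ is $\mathcal{G}_t$-measurable and $\sum_t b(t)^2<\infty$ with probability 1, then $\sum_t b(t)\xi(t)$ converges with probability 1.
\end{lemma}
\begin{IEEEproof}
Replace $b(t)$ by $b(t)I(\sum_{s\le t}b(s)^2\le N)$. The partial sums then form an $L^2$-bounded martingale, which converges. On almost every path, the replacement changes nothing once the integer $N$ is large.
\end{IEEEproof}

The lemma applies to $\xi_{ij}(t)$ when $\mathcal{G}_t$ is generated by $a_i(t)$ and all actions before round $t$. Both $\alpha_{ij}(t)$ and $\q(t)$ are then $\mathcal{G}_t$-measurable.

\subsection{Lyapunov Function and Stationary Points}
Let $\ell(u)=\sigma^{-1}(u)=\gamma\log\frac{u}{1-u}$ on $[\sigma(-2M),\sigma(2M)]$, and continue $\ell$ to $\mathbb{R}$ along its tangent lines at the two endpoints. Then $\ell$ is $C^1$ and $\ell'\ge4\gamma$. Define the $C^2$ function
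\begin{equation}\label{eq:V}
V(\q)=xy+\sum_k\int_0^{Q_k}\ell(s/R_k)\,ds.
\end{equation}

\begin{lemma}\label{lem:key}
Let $c=4\gamma/M$. For every $k$ and every $\q\in K$,
\begin{equation}\label{eq:key}
g_k(\q)\,\partial_kV(\q)\le -c\,g_k(\q)^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
On $K$ we have $d_k=\ell(\sigma(d_k))$. By (\ref{eq:grad}) and the mean value theorem, there is a $u$ such that
\[
\partial_kV=\ell(Q_k/R_k)-\ell(\sigma(d_k))=-\frac{\ell'(u)}{R_k}\,g_k .
\]
Finally, $\ell'(u)/R_k\ge c$.
\end{IEEEproof}

We also need the stationary points to be finite in number, even when some of the $Q$-values are frozen. For this we reduce to one variable, as in \cite{Kianercy2012,Dumett2018}.

\begin{lemma}\label{lem:finite}
For any $\p\in\mathbb{R}^4$ and any set $S$ of indices, only finitely many $\q$ satisfy
\begin{equation}\label{eq:frozen}
Q_k=p_k\ \ (k\in S),\qquad g_k(\q)=0\ \ (k\notin S).
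\end{equation}
\end{lemma}
\begin{IEEEproof}
The equations express each $Q_{Bj}$ as a constant or as $R_{Bj}\sigma(\pm x)$, and each $Q_{Aj}$ as a constant or as $R_{Aj}\sigma(\pm y)$. Hence $x$ determines the solution, and $y=h(x)$, $x=f(y)$ for some bounded real-analytic functions $f,h$ on $\mathbb{R}$. The analytic function $x-f(h(x))$ is nonzero for large $|x|$. Its zeros are therefore isolated and form a compact set, so there are finitely many.
\end{IEEEproof}

\subsection{Convergence of the Learning and of the ODE}

\begin{proposition}\label{prop:learning}
For all positive rewards, every $\gamma>0$ and every initial point, under (\ref{eq:steps}), the sequence $\q(t)$ converges to a stationary point with probability 1.
\end{proposition}
\begin{IEEEproof}
We begin by summing the decrements of $V$, in the manner of Robbins and Siegmund \cite{Robbins1971}. Omitted arguments are $t$ and $\q(t)$. The derivatives of $V$ up to order two are bounded on $K$. Thus Taylor's formula, (\ref{eq:RM}) and (\ref{eq:key}) give a constant $C$ with
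\begin{multline}\label{eq:taylor}
V(\q(t+1))-V(\q(t))\\
\le\sum_k\big(-c\,\alpha_kg_k^2+\alpha_k\xi_k\,\partial_kV+C\alpha_k^2\big).
\end{multline}
By Lemma~\ref{lem:noise}, the series $\sum_t\alpha_k\xi_k$ and $\sum_t\alpha_k\xi_k\,\partial_kV$ converge for all $k$ with probability 1. Fix a path on which this and (\ref{eq:steps}) hold. Since $V$ is bounded on $K$, summing (\ref{eq:taylor}) over $t$ yields
\begin{equation}\label{eq:sum}
\sum_t\alpha_k(t)\,g_k(\q(t))^2<\infty\quad\text{for every }k.
\end{equation}

Among the limit points of $\q(t)$, choose a point $\p$ for which $S=\{k:g_k(\p)\ne0\}$ has the most elements. Let $U$ be any closed ball centered at $\p$ that is small enough for the following to hold:
\begin{itemize}
\item for some $\delta>0$, we have $|g_k|\ge\delta$ on $U$ for all $k\in S$;
\item $\p$ is the only solution of (\ref{eq:frozen}) in $U$ (Lemma~\ref{lem:finite}).
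\end{itemize}

Suppose that $\q(t)\notin U$ infinitely often. Take $s_n\to\infty$ with $\q(s_n)\in U$ and $\q(s_n)\to\p$, and let $t_n$ be the first time after $s_n$ at which the sequence is outside $U$. The increments of $\q(t)$ tend to zero, so a subsequence of $\q(t_n)$ converges to a point $\p'$ on the boundary of $U$. For $k\in S$ we have $|g_k|\le g_k^2/\delta$ on $U$, and hence
\[
|Q_k(t_n)-Q_k(s_n)|\le\frac1\delta\sum_{t=s_n}^{t_n-1}\alpha_kg_k^2+\bigg|\sum_{t=s_n}^{t_n-1}\alpha_k\xi_k\bigg|.
\]
The right side tends to zero because both series converge. Thus $p'_k=p_k$ for $k\in S$. Moreover, $\p'$ is a limit point with $g_k(\p')\neq0$ for $k\in S$, so the choice of $\p$ forces $g_k(\p')=0$ for $k\notin S$. Then $\p'$ is a second solution of (\ref{eq:frozen}) in $U$, a contradiction.

Therefore $\q(t)$ eventually stays in $U$. Since $U$ can be arbitrarily small, $\q(t)\to\p$. Finally, (\ref{eq:sum}) and $\sum_t\alpha_k(t)=\infty$ give $g_k(\p)=0$ for every $k$.
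\end{IEEEproof}

A stationary point is a limit set of Li's ODE $\dot{\q}=\g(\q)$, so the first statement of \cite{Li2009} is proved. The second follows from the same lemmas.

\begin{proposition}\label{prop:ODE}
For all positive rewards and every $\gamma>0$, each solution of $\dot{\q}=\g(\q)$ converges to a stationary point.
\end{proposition}
\begin{IEEEproof}
Choose $M$ as before. The solution stays in $K$, since $g_k<0$ where $Q_k=M$ and $g_k>0$ where $Q_k=-M$. By (\ref{eq:key}), $\frac{d}{dt}V(\q(t))\le-c\|\g(\q(t))\|^2$. Hence $\|\g(\q(t))\|^2$ is integrable, and being Lipschitz in $t$, it tends to zero. All limit points are thus stationary. They form a nonempty connected set, which is finite by Lemma~\ref{lem:finite} with $S=\emptyset$, and so is a single point.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
In this section, we illustrate the hypotheses and the conclusion. Nothing here is used in the proofs above.

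\subsection{Step Factors}\label{sec:steps}
The simulations in \cite{Li2009} use $\alpha_0/t$ for the selected channel, i.e. $\alpha_{ij}(t)=(\alpha_0/t)I(a_i(t)=j)$. Let $0<\alpha_0\le1$. The squares are clearly summable. By Lemma~\ref{lem:noise}, $\sum_t[I(a_i(t)=j)-P_{ij}(t)]/t$ converges, while $P_{ij}(t)\ge\sigma(-2M)>0$. Hence (\ref{eq:steps}) holds. If $\alpha_0>1$, we condition on the first $\lceil\alpha_0\rceil$ rounds and start from there. The same argument shows that, for any step factors in $[0,1]$, each user selects each channel infinitely often. So the choice $1/n$ at the $n$-th visit is also covered.

The first condition in (\ref{eq:steps}) is not enough by itself. It holds for $\alpha_{ij}(t)=I(a_i(t)=j)$, but then each $Q_k(t)$ eventually takes only the values $0$ and $R_k$. Each of the finitely many stationary points has $0<Q_k<R_k$, so the sequence does not approach them.

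Our lemmas also cover the slowly decaying step factors permitted by the ODE method, if one is willing to cite that method. Let $\alpha_{ij}(t)=\alpha(t)I(a_i(t)=j)$ with deterministic $\alpha(t)\in(0,1]$, $\sum_t\alpha(t)=\infty$ and $\sum_te^{-\lambda/\alpha(t)}<\infty$ for all $\lambda>0$. Consider any Robbins-Monro iteration with steps $\alpha(t)$ and bounded martingale difference noise, confined to a compact forward invariant set of its smooth mean field. If the field has finitely many zeros and a strict Lyapunov function on that set, the iteration converges to a zero with probability 1 \cite[Props.~4.1, 4.4 and Cor.~6.6]{Benaim1999}. Here the field has components $P_kg_k$, and Lemmas~\ref{lem:key} and \ref{lem:finite} supply both hypotheses on $K$.

\subsection{Dynamics at Low Temperature}\label{sec:low}
Let all rewards equal $R$. On the line $Q_{A1}=Q_{B2}=(R+x)/2$, $Q_{A2}=Q_{B1}=(R-x)/2$, we have
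\[
\g=\frac{\phi(x)}{2}(1,-1,-1,1),\qquad \phi(x)=R\tanh\frac{x}{2\gamma}-x.
\]
The line is therefore invariant under the ODE, with $\dot x=\phi(x)$. It contains one stationary point if $R<2\gamma$ and three if $R>2\gamma$. Thus the limit need not be unique, and rescaling the rewards at fixed $\gamma$ does not preserve the dynamics. For $R>2\gamma$, the function $\|\g\|^2=\phi^2$ used in \cite{Li2009} has time derivative $2\phi'\phi^2>0$ at small $x\ne0$, so it cannot take the place of $V$.

\subsection{Relation to Nash Equilibrium}
At a stationary point, the $Q$-values are the true expected rewards. With $D=|Q_{i1}-Q_{i2}|$, user $i$ can therefore gain at most $D\sigma(-D)\le De^{-D/\gamma}\le\gamma/e$ by deviating. The limiting strategies thus form a $(\gamma/e)$-Nash equilibrium.

\section{Conclusions}\label{sec:conclusion}
We have given an elementary proof that Q-learning of channel selection by two users on two channels converges to a stationary point, and that the associated ODE does so as well. The argument is the same for all positive rewards, temperatures and initial values, and for all step factors satisfying the Robbins-Monro conditions. Its main step is the inequality (\ref{eq:key}), which lets each $Q$-value be treated on its own. Which stationary point is reached, and how quickly, is not addressed.

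\end{document}
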